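\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[square,sort,comma,numbers]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}

\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\dotprod}[2]{\left\langle {#1},{#2}\right\rangle}
\newcommand{\R}{{\mathbb R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}

\title{A Matrix BCM Rule for Learning Selectivity to\\ All Linearly Independent Mixture Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend the sliding threshold of the triplet BCM neuron to a matrix of Hebbian
lateral weights. The input consists of independent triplets, each drawn from one
class of a mixture with linearly independent means and finite variances. When the
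lateral gain lies in $(1/3,1]$, we prove that the objective function of the network
has no spurious local maxima. With at least as many neurons as classes, every local
maximum has exactly one neuron selective for each class, and the remaining neurons
have zero mean response. The constant $1/3$ cannot be lowered. With a small constant
drive and weak synaptic noise added, the online rule reaches such a state from any
initial weights, with high probability. The number of triplets is polynomial in the
size and conditioning of the problem and in the inverse accuracy. The network thus
decomposes a non-orthogonal third-order tensor by local updates, without whitening
or deflation.
\end{abstract}

A neuron can learn to respond to one hidden cause of its input. A population has the
harder task of dividing all the causes among its members, with no supervisor to tell
a neuron that its cause is already taken. Lawlor and Zucker \cite{lawlor2014}
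introduced a triplet form of the Bienenstock--Cooper--Munro (BCM) rule
\cite{bcm1982,intrator1992} whose stable points are selective for one class of a
general mixture, and proposed a laterally inhibited network of these neurons as a
parallel search for all the classes. Fixed lateral connections do not complete this
search. They leave every selective configuration stable, including those in which
all neurons choose the same class \cite{castellani1999,lawlor2014}. In the
two-neuron experiment of \cite{lawlor2014}, the strongest inhibition separated the
neurons in 83\% of the runs.

We show that one change to the rule solves this problem for every mixture with
linearly independent means and finite variances. The BCM threshold is a running
average of a neuron's activity times its own activity. We also keep the running
average of its activity times that of each other neuron, and let these terms depress
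its synapses with a gain $\kappa$. For $1/3<\kappa\le 1$, the local maxima of the
resulting objective function are exactly the one-to-one assignments of neurons to
classes that are as large as possible (Theorem \ref{landscape}). This holds for all
class probabilities, all angles between the means, and any number of neurons. For
$0\le\kappa<1/3$ it fails (Theorem \ref{weak}). With a small drive and synaptic
noise, the online rule finds such an assignment in polynomial time (Theorem
\ref{finite}). Under a schedule that uses no knowledge of the mixture, and that
resets very large weights, it converges to one with probability one (Theorem
\ref{as}).

These mixtures were already known to be learnable in polynomial time by whitening,
tensor power iteration and deflation \cite{anandkumar2014}. The question here is
whether a symmetric network with local updates can do the same. The closest result
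is that of Ge, Huang, Jin and Yuan \cite{ge2015}, who recover all components of an
orthogonal fourth-order tensor by projected stochastic gradient descent. Ge, Lee and
Ma \cite{ge2018} design a fourth-order objective for non-orthogonal components.
Their common device, a penalty on products of squared responses, would call for four
samples of a class. D.~Jin \cite{jin2026} recently proved that the only local maxima
of the entrywise $\ell_4$ norm on the orthogonal group are the signed permutations.
That theorem does not apply to our weighted, unconstrained, cubic problem, but it
suggested looking for an explicit ascent direction of rank two. On the neural side,
plastic decorrelating connections go back at least to F\"oldi\'ak \cite{foldiak1990},
and their derivation from a squared correlation penalty is familiar from similarity
matching \cite{pehlevan2018}. Global stability has been proved for a network that
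learns a principal subspace \cite{lipshutz2026}, and nonlinear Hebbian rules are
known to find tensor eigenvectors in a single neuron \cite{ocker2021}. We know of no
earlier description of all the local maxima of a BCM network with plastic lateral
weights, and of no polynomial bound for a BCM network to learn all the classes.

The article proceeds through the following topics:
\begin{itemize}
\item Moments of the triplet input model, and assignments of neurons to classes
\item The matrix BCM rule and its objective function
\item The stable points of the expected update, which are the core of the argument
\item Statement of the guarantees for the online rule
\item A quantitative form of the stability analysis, and the proofs of convergence
\end{itemize}

\section{Notation for Tensors and Mixture Models}

Vectors carry the Euclidean norm and matrices the Frobenius norm. The input
distribution on $\R^N$ is $P=\sum_{k=1}^K\alpha_kP_k$, with all $\alpha_k>0$.
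Throughout, the class means $\vect d_k=E_{P_k}[\vect d]$ are linearly independent
and $E_{P_k}\|\vect d\|^2<\infty$. Nothing else is assumed about the $P_k$.

A \emph{triplet} $(\vect d^{(1)},\vect d^{(2)},\vect d^{(3)})$ is obtained by
choosing $k$ with probability $\alpha_k$ and drawing three independent samples from
$P_k$. Different triplets are independent. Their moments are
\begin{align*}
M&=E[\vect d^{(1)}\otimes\vect d^{(2)}]=\sum_k\alpha_k\,\vect d_k\otimes\vect d_k,\\
T&=E[\vect d^{(1)}\otimes\vect d^{(2)}\otimes\vect d^{(3)}]
  =\sum_k\alpha_k\,\vect d_k\otimes\vect d_k\otimes\vect d_k .
\end{align*}
We regard them as multilinear forms, so that
$T(\vect m,\vect m,\vect m)=\sum_k\alpha_k\dotprod{\vect m}{\vect d_k}^3$.

\subsection{Assignments}

The network has $n$ neurons, whose weight vectors $\vect m_i$ are the rows of
$W\in\R^{n\times N}$. Let $S\in\R^{N\times K}$ have columns
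$\sqrt{\alpha_k}\,\vect d_k$, so that $M=SS^T$. Put $S^+=(S^TS)^{-1}S^T$, and let
$\Pi=SS^+$ be the projection onto the span of the means. We work with the scaled mean
responses
\[
U=WS,\qquad u_{ik}=\sqrt{\alpha_k}\dotprod{\vect m_i}{\vect d_k},
\qquad\text{and set}\qquad \lambda_k=\alpha_k^{-1/2}\ge1 .
\]
These coordinates are used only in the analysis. The network never computes $S$.

\begin{defin}[Assignment]
An \emph{assignment} $\pi$ is an injective map from a subset of the neurons to the
classes. It is \emph{complete} if this subset has $\min(n,K)$ members. The matrix
$U_\pi$ has entry $\lambda_{\pi(i)}$ in position $(i,\pi(i))$ for each assigned
neuron $i$, and zeros elsewhere.
\end{defin}

If $WS=U_\pi$, an assigned neuron has mean response $1/\alpha_{\pi(i)}$ to class
$\pi(i)$ and zero to every other class. An unassigned neuron has zero mean response
to all classes, and we call it \emph{silent}. The parameters of the class can be read
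from an assigned neuron, since
\[
M\vect m_i=\vect d_{\pi(i)},\qquad M(\vect m_i,\vect m_i)=1/\alpha_{\pi(i)} .
\]

\section{Matrix BCM Rule}

Write $c_i^{(a)}=\langle\vect m_i,\vect d^{(a)}\rangle$ for the response of neuron
$i$ to sample $a$ of the current triplet. The rule of \cite{lawlor2014} moves
$\vect m_i$ along $c_i^{(2)}(c_i^{(3)}-\theta_i)\vect d^{(1)}$, where
$\theta_i=M(\vect m_i,\vect m_i)$. We make the thresholds the diagonal of a matrix.

\begin{defin}[Matrix BCM]
Fix a lateral gain $\kappa$, rates $\gamma$ and $\omega$, a drive $\beta$ and a noise
level $\nu$. On each triplet, update simultaneously
\begin{align}
\vect m_i&\leftarrow\vect m_i+\gamma\Big(c_i^{(2)}\big(c_i^{(3)}-\Theta_{ii}\big)
 -\kappa\sum_{j\ne i}\Theta_{ij}c_j^{(2)}+\beta\Big)\vect d^{(1)}
 +\nu\sqrt\gamma\,\vect g_i,\label{rule}\\
\Theta_{ij}&\leftarrow\Theta_{ij}+\omega\big(c_i^{(3)}c_j^{(2)}-\Theta_{ij}\big),
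\label{rule2}
\end{align}
where the $\vect g_i$ are fresh independent standard Gaussian vectors.
\end{defin}

A feedforward synapse uses its own input and one scalar computed by its neuron. A
lateral synapse uses the activities at its two ends. The lateral signal acts only on
plasticity, so no recurrent activity has to settle. The network stores $nN+n^2$
weights, and all neurons obey the same rule.

The mean of $c_i^{(3)}c_j^{(2)}$ is $M(\vect m_i,\vect m_j)$. When $\Theta=WMW^T$, the
expected update is therefore $\gamma\nabla R_\beta(W)$, where
\begin{align*}
R(W)&=\sum_i\Big(\frac13T(\vect m_i,\vect m_i,\vect m_i)
 -\frac14M(\vect m_i,\vect m_i)^2\Big)
 -\frac\kappa4\sum_{i\ne j}M(\vect m_i,\vect m_j)^2,\\
R_\beta(W)&=R(W)+\beta\sum_i\dotprod{\vect m_i}{E[\vect d]} .
\end{align*}
The sum over $i\neq j$ is over ordered pairs. For $\kappa=0$, $R$ is a sum of
Intrator--Cooper objectives \cite{intrator1992}.

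The two small terms in \eqref{rule} have separate purposes. Without noise, two neurons
that start in the same state remain identical forever. Without the drive, a neuron can
fall silent for good: for $n=K=1$ the expected update of $u$ is a positive multiple of
$\lambda u^2-u^3$, which carries every negative $u$ to zero. Such degenerate saddles
are a known obstacle for local search \cite{anandkumar2016}.

\section{Stable Points of the Expected Update}

Let $\vect u_j$ be the $j$th row of $U$, and put
\[
a_j=\sum_lu_{jl}^2,\qquad b_l=\sum_ju_{jl}^2,\qquad X=UU^TU .
\]
Then $R(W)=F(WS)$, with
\[
F(U)=\frac13\sum_{j,l}\lambda_lu_{jl}^3-\frac\kappa4\|UU^T\|^2
 -\frac{1-\kappa}4\sum_ja_j^2 .
\]
The map $W\mapsto WS$ is linear and onto, so $W$ is a local maximum of $R$ exactly
when $WS$ is one of $F$. The gradient $G=\nabla F(U)$ and the Hessian are
\begin{align}
G_{jl}&=\lambda_lu_{jl}^2-\kappa X_{jl}-(1-\kappa)a_ju_{jl},\label{grad}\\
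\nabla^2F[V,V]&=2\sum_{j,l}\lambda_lu_{jl}v_{jl}^2-\kappa L[V]
 -(1-\kappa)\sum_j\big(a_j\|\vect v_j\|^2+2\dotprod{\vect u_j}{\vect v_j}^2\big),
 \label{hess}
\end{align}
where $L[V]=\|U^TV\|^2+\|UV^T\|^2+\tr\big((U^TV)^2\big)\ge0$. Two further facts will
be used repeatedly. Since $XU^T=(UU^T)^2$ and $U^TX=(U^TU)^2$,
\begin{equation}
\sum_lX_{jl}u_{jl}\ge a_j^2,\qquad\sum_jX_{jl}u_{jl}\ge b_l^2 .\label{rowcol}
\end{equation}
Also, for $\kappa\ge0$, the quartic part of $F$ is at most $-\|U\|^4/(4n)$. Hence $F$
attains its maximum, and
\begin{equation}
\dotprod{G}{U}\le\lambda_{\max}\|U\|^3-\|U\|^4/n .\label{coercive}
\end{equation}

\begin{thm}\label{landscape}
Let $1/3<\kappa\le1$, and let $n$, $K$ and $\lambda_1,\dots,\lambda_K>0$ be arbitrary.
\begin{enumerate}[1)]
\item Every critical point of $F$ with negative semidefinite Hessian is $U_\pi$ for
some assignment $\pi$.
\item The local maxima of $F$ are exactly the $U_\pi$ with $\pi$ complete, and the
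Hessian is negative definite at each. If $n\ge K$, all of them are global maxima.
\end{enumerate}
\end{thm}

The difficulty is that responses can have either sign, so the cubic term in
\eqref{hess} can work against any direction we try. We use a direction supported on
one row and one column. It trades the response where they cross against all the other
responses in that row and column. Along this direction, \eqref{grad} lets us eliminate
the cubic term, together with all the $\lambda_l$.

\begin{lem}\label{cross}
Let $1/3\le\kappa\le1$, let $U$ be any matrix, and let $u=u_{ik}\ne0$. Put
\[
w=u^2,\qquad s=a_i+b_k-2w,\qquad z=X_{ik}/u,\qquad\Gamma=(w+s)^2/w .
\]
Suppose that $s>0$ and that $z\ge\max(a_i,b_k)-\zeta$ for some $\zeta\ge0$. Let $V$
and $V^\sharp$ vanish outside row $i$ and column $k$, have $(i,k)$ entries $-s/u$ and
$s^2/u^3$ respectively, and agree with $U$ on the rest of that row and column. Then
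\[
\nabla^2F[V,V]\ \ge\ 2\langle G,V^\sharp\rangle+\tfrac38(3\kappa-1)\,ws-2\zeta\Gamma .
\]
\end{lem}

\begin{proof}
We have $v_{jl}^2=u_{jl}v^\sharp_{jl}$ for every entry. The cubic term of \eqref{hess}
is thus $2\sum\lambda_lu_{jl}^2v^\sharp_{jl}$. Substituting for $\lambda_lu_{jl}^2$
from \eqref{grad} gives
\begin{equation}
\nabla^2F[V,V]=2\langle G,V^\sharp\rangle+\kappa f+(1-\kappa)g,\label{split}
\end{equation}
where
\[
f=2\langle X,V^\sharp\rangle-L[V],\qquad
g=\sum_j\big(a_j\|\vect v_j\|^2-2\dotprod{\vect u_j}{\vect v_j}^2\big).
\]
Relabel so that $i=k=1$, and write
\[
U=\begin{bmatrix}u&\vect y^T\\ \vect x&U'\end{bmatrix},\qquad
V=\begin{bmatrix}-s/u&\vect y^T\\ \vect x&0\end{bmatrix}.
\]
Let $p=\|\vect y\|^2$ and $q=\|\vect x\|^2$, so that $s=p+q$. Let
$\rho=\vect x^TU'\vect y/u$ and $Q=\|U'\vect y\|^2+\|U'^T\vect x\|^2$. Multiplying out
$X_{11}$ gives $z=w+s+\rho$.

We first compute $f$. The $(1,1)$ entry of $(UU^T)^2$ is
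$(w+p)^2+\|u\vect x+U'\vect y\|^2$, and that of $(U^TU)^2$ is
$(w+q)^2+\|u\vect y+U'^T\vect x\|^2$. Their sum, minus $2wz$, plus $s^2z/w$, is
\[
\langle X,V^\sharp\rangle=ws+p^2+q^2+2w\rho+Q+s^2z/w .
\]
Next,
\[
U^TV=\begin{bmatrix}-p&u\vect y^T\\ U'^T\vect x-\frac su\vect y&\vect y\vect y^T\end{bmatrix},
\qquad
UV^T=\begin{bmatrix}-q&u\vect x^T\\ U'\vect y-\frac su\vect x&\vect x\vect x^T\end{bmatrix}.
\]
So $\tr((U^TV)^2)=2w\rho-2pq$, and
\[
L[V]=ws+2p^2+2q^2-2pq+2w\rho-4s\rho+s^3/w+Q .
\]
Put $\delta=s+2\rho=2z-a_1-b_1$. Subtracting, we obtain the identity
\begin{equation}
f=Q+2pq+\delta\,\Gamma .\label{identity}
\end{equation}
By Cauchy--Schwarz,
$w(\delta-s)^2=(\vect x^TU'\vect y+\vect y^TU'^T\vect x)^2\le sQ$. Moreover
$(\delta-s)^2/s+\delta\ge\frac34s$ for every real $\delta$, and our hypothesis gives
$\delta\ge-2\zeta$. Since $0\le\Gamma-w\le\Gamma$,
\begin{equation}
f\ge w\Big(\frac{(\delta-s)^2}s+\delta\Big)+\delta(\Gamma-w)
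 \ge\tfrac34ws-2\zeta\Gamma .\label{fbound}
\end{equation}

We turn to $g$. The first row contributes $(w+p)(p+s^2/w)-2q^2$. Any other row, with
first entry $x_j$, contributes $a_jx_j^2-2x_j^4\ge-x_j^4$. Therefore
\[
g\ge(w+p)(p+s^2/w)-3q^2=p\,\Gamma-2q^2 .
\]
Now $\delta+2p=s+2(z-b_1)\ge s-2\zeta$ and $\Gamma\ge4s$. With \eqref{identity} this
gives
\begin{equation}
f+2g\ge(\delta+2p)\Gamma-4q^2\ge-2\zeta\Gamma .\label{gbound}
\end{equation}
Finally, $\kappa f+(1-\kappa)g=\frac{3\kappa-1}2f+\frac{1-\kappa}2(f+2g)$. Both
coefficients are nonnegative, and their sum is $\kappa\le1$. The lemma follows from
\eqref{split}, \eqref{fbound} and \eqref{gbound}.
\end{proof}

\begin{lem}\label{local}
Let $0<\kappa\le1$. Every $U_\pi$ is a critical point of $F$. If $V$ vanishes on the
block formed by the unassigned rows and the unassigned columns, then
$\nabla^2F(U_\pi)[V,V]\le-\kappa\lambda_{\min}^2\|V\|^2$.
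\end{lem}

\begin{proof}
The first claim is immediate from \eqref{grad}. Relabel so that $\pi(i)=i$ for
$i\le m$ and the other neurons are unassigned. Then
\[
L[V]=\sum_{i\le m}\sum_l\lambda_i^2v_{il}^2+\sum_{k\le m}\sum_j\lambda_k^2v_{jk}^2
 +\sum_{i,k\le m}\lambda_i\lambda_kv_{ik}v_{ki}.
\]
An assigned entry contributes $(2-3)\lambda_i^2v_{ii}^2$ to \eqref{hess}. The other
entries contribute nothing to the cubic term. The terms with $i\ne k$ in the last sum
total at least $-\sum_{i\ne k;\,i,k\le m}\lambda_i^2v_{ik}^2$, which is absorbed by the
first sum. Each entry that is neither assigned nor in the block is then left with a
coefficient of at least $\lambda_{\min}^2$ in $L[V]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{landscape}]
Let $U$ be critical. Call a nonzero entry \emph{isolated} if it is the only nonzero
entry in both its row and its column. Suppose some nonzero entry is not isolated, and
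among all such entries choose $(i,k)$ to maximize $z=X_{ik}/u_{ik}$. No nonzero entry
of row $i$ or column $k$ is isolated. So \eqref{rowcol} gives $a_i^2\le za_i$ and
$b_k^2\le zb_k$. Lemma \ref{cross} applies with $\zeta=0$ and $G=0$, and gives a
direction of strictly positive curvature.

If the Hessian is negative semidefinite, every nonzero entry is therefore isolated. By
\eqref{grad} it satisfies $\lambda_ku^2=u^3$, so $U=U_\pi$ for some $\pi$. This proves
1).

If $\pi$ is incomplete, place $t$ in an unassigned row and an unassigned column $k$.
This changes $F$ by $\lambda_kt^3/3-t^4/4$, so $U_\pi$ is not a local maximum. If $\pi$
is complete, the block in Lemma \ref{local} is empty and the Hessian is negative
definite. When $n\ge K$, all local maxima have the same value
$\frac1{12}\sum_k\lambda_k^4$, and one of them is global.
\end{proof}

\subsection{Weak Lateral Gain}

\begin{thm}\label{weak}
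Let $0\le\kappa<1/3$ and $2\le n\le K$. For all positive $\lambda_k$, the function $F$
has a local maximum with negative definite Hessian at which two neurons are selective
for the same class.
\end{thm}

\begin{proof}
Let $u_{11}=u_{21}=t=\lambda_1/(1+\kappa)$, let $u_{ii}=\lambda_i$ for $3\le i\le n$,
and let all other entries vanish. This point is critical by \eqref{grad}. Split
$V=V_0+V_1$ into its parts on and off the support of $U$. The matrices $U^TV_0$ and
$UV_0^T$ are block diagonal, while $U^TV_1$ and $UV_1^T$ vanish on the diagonal blocks.
Hence \eqref{hess} has no cross terms between $V_0$ and $V_1$. On $V_1$ the cubic term
vanishes, and the Hessian is at most $-(1-\kappa)\min_ja_j\,\|V_1\|^2$. On the support
its eigenvalues are $-\lambda_i^2$ for $3\le i\le n$, together with $-(1+\kappa)t^2$ and
$(3\kappa-1)t^2$. All are negative.
\end{proof}

\subsection{Connection with Tensor Decomposition}

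Theorem \ref{landscape} allows arbitrary positive $\lambda_k$, so it is not tied to
mixtures. Let $\vect s_1,\dots,\vect s_K$ be any linearly independent vectors, and let
\[
M=\sum_k\vect s_k\otimes\vect s_k,\qquad
T=\sum_k\lambda_k\,\vect s_k\otimes\vect s_k\otimes\vect s_k,\qquad\lambda_k>0 .
\]
This is the moment structure treated in \cite{anandkumar2014}. For $n\ge K$ and
$1/3<\kappa\le1$, the nonzero vectors $M\vect m_i$ at any local maximum of $R$ are
exactly the $\lambda_k\vect s_k$, each occurring once. The decomposition and its rank
are thus given by any local maximum of one unconstrained quartic. For example, the
ordinary moments of a linear combination $\sum_k\sigma_k\vect s_k$ of independent,
standardized sources $\sigma_k$ with nonzero skewness have this form, after a choice
of signs.

\section{Matrix BCM Learns Selectivity to Every Class}

From now on $1/3<\kappa\le1$ and $\lambda_k=\alpha_k^{-1/2}$. Let $(W_t,\Theta_t)$ be
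the state after $t$ triplets, starting from any $(W_0,\Theta_0)$. Let $\Omega\ge2$ be
any number that bounds all of
\[
n,\quad N,\quad\frac1{\alpha_k},\quad E_{P_k}\|\vect d\|^2,\quad
\frac1{\sigma_{\min}(S)},\quad\frac1{3\kappa-1},\quad\|W_0\|,\quad\|\Theta_0\| .
\]
Given $\beta$ with $1/\beta$ an even integer, we set the other parameters and the
running time $t_*$ by
\begin{equation}
h=\beta^3,\qquad\nu=h^9,\qquad\omega=h^{56},\qquad\gamma=h^{168},\qquad t_*=h^{-183}.
\label{params}
\end{equation}
These exponents are chosen to keep the proof short and have no practical meaning. Put
$W_\pi=U_\pi S^++W_0(I-\Pi)$. This is the weight matrix that realizes $\pi$ and keeps
the part of $W_0$ orthogonal to the means.

\begin{thm}\label{finite}
There is an absolute constant $C$ with the following property. Let
$\beta\le\Omega^{-C}$, and run matrix BCM with the parameters \eqref{params}. With
probability at least $1-\Omega^C\beta$, there is a complete assignment $\pi$ such that
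\[
\max_{t_*/2\le t\le t_*}\|W_t-W_\pi\|\le\Omega^C\beta
\qquad\text{and}\qquad
\|\Theta_{t_*}-U_\pi U_\pi^T\|\le\Omega^C\beta .
\]
In particular, error and failure probability at most $\varepsilon<1$ are achieved with
$(\Omega/\varepsilon)^{O(1)}$ triplets.
\end{thm}

For $n\ge K$, each class thus acquires exactly one neuron, and the surplus neurons
become nearly silent. The matrix $U_\pi U_\pi^T$ is diagonal, with entry
$1/\alpha_{\pi(i)}$ for an assigned neuron. So the thresholds report the class
probabilities, and the lateral weights fade once the classes have been divided.

To obtain exact convergence we run the rule in stages $j=1,2,\dots$. Stage $j$ uses
$\beta=2^{-j}$ and \eqref{params}, and continues from the state left by the previous
stage. If $\|W\|$ or $\|\Theta\|$ exceeds $j$ when stage $j$ begins, both are reset to
zero. This safeguard takes the place of the projection in \cite{lawlor2014}. The
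schedule does not depend on the mixture or on $K$.

\begin{thm}\label{as}
Under this schedule, from any initial state and with probability one, there are only
finitely many resets, and $W_t$ converges to a matrix $W_\infty$ with
$W_\infty S=U_\pi$ for a complete assignment $\pi$.
\end{thm}

Both theorems are proved in Section \ref{SA}, after a quantitative version of Theorem
\ref{landscape}.

\section{Approximate Stable Points}

We write $O^*(x)$ for a quantity whose norm is at most $\Omega^{C'}x$, where $C'$ is an
absolute constant that may vary between occurrences. We assume $\beta\le\Omega^{-C}$
with $C$ large enough, so that each of the finitely many terms $O^*(\beta^a)$ with $a>0$
is as small as we need. On a ball of radius $O^*(1)$, all derivatives of $F$ and
$R_\beta$ are $O^*(1)$. Note that $R_\beta(W)=F_\beta(WS)$, where
$F_\beta(U)=F(U)+\beta\sum_{j,l}u_{jl}/\lambda_l$.

\begin{prop}\label{robust}
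If $\|\nabla F_\beta(U)\|\le\beta^2$ and every eigenvalue of $\nabla^2F(U)$ is at most
$\beta$, then $\|U-U_\pi\|=O^*(\beta)$ for a complete assignment $\pi$.
\end{prop}

\begin{proof}
We have $G=\nabla F(U)=O^*(\beta)$, so $U=O^*(1)$ by \eqref{coercive}. Put
$r=\beta^{1/57}$ and $\epsilon=r^{19}=\beta^{1/3}$. Call an entry $(i,k)$
\emph{settled} if $u_{ik}\ge r^3$ and $a_i+b_k-2u_{ik}^2\le\epsilon^2$. All other entries
in its row and column are then at most $\epsilon<r^3$ in absolute value. So the settled
entries define an assignment $\pi$. Let $I$ and $J$ be its unassigned rows and columns.

\emph{Entries of the block $I\times J$ are smaller than $r$ in absolute value.} Suppose
not. Put $\chi_{jl}=\lambda_lu_{jl}-(1-\kappa)a_j$, so that
$\kappa X_{jl}=\chi_{jl}u_{jl}-G_{jl}$. Let $\chi$ be the largest $\chi_{jl}$ on the
block, attained at $(i,k)$. An entry outside the block but in one of its rows or columns
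has $\chi_{jl}u_{jl}^2\le\lambda_l\epsilon^3=O^*(\beta)$. Hence \eqref{rowcol} gives, for
$j\in I$ and $l\in J$,
\begin{equation}
\kappa a_j^2\le\max(\chi,0)\,a_j+O^*(\beta),\qquad
\kappa b_l^2\le\max(\chi,0)\,b_l+O^*(\beta).\label{approx}
\end{equation}
Some $j\in I$ has $a_j\ge r^2$. It follows that $\chi\ge r^2/4$, and so
$u_{ik}\ge\chi/\lambda_k\ge r^3$. Apply \eqref{approx} again to row $i$ and column $k$,
where $a_i,b_k\ge r^6$. In the notation of Lemma \ref{cross},
\[
z=\kappa^{-1}(\chi-G_{ik}/u_{ik})\ge\max(a_i,b_k)-\zeta,\qquad\zeta=O^*(\beta r^{-6}).
\]
Moreover $w\ge r^6$, both $\|V\|^2$ and $\Gamma$ are $O^*(r^{-6})$, and
$V^\sharp=O^*(r^{-9})$. If $s>0$, the lemma gives
\[
\tfrac38(3\kappa-1)r^6s\le\beta\|V\|^2+2\|G\|\,\|V^\sharp\|+2\zeta\Gamma
 =O^*(\beta r^{-12}).
\]
In all cases, then, $s=O^*(r^{39})\le r^{38}=\epsilon^2$. So $(i,k)$ is settled, which
contradicts $i\in I$.

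\emph{Outside the block, $U$ is within $O^*(\beta)$ of $U_\pi$.} At a settled entry $u$,
\eqref{grad} reads $G_{ik}=u^2(\lambda_k-u)+O^*(\epsilon^2)$. Thus
$u-\lambda_k=O^*(r^{32})$. We can therefore write $U=U_\pi+Z+D$, where $Z$ is supported on
the block, $D$ vanishes there, and both are $O^*(r)$. By \eqref{grad}, the gradient of $F$
at $U_\pi+Z$ vanishes outside the block. Lemma \ref{local} and the Lipschitz bound on the
Hessian give
\[
\dotprod GD=\int_0^1\nabla^2F(U_\pi+Z+tD)[D,D]\,dt\le-\tfrac14\|D\|^2 .
\]
So $\|D\|\le4\|G\|=O^*(\beta)$.

\emph{The block is empty.} For $(j,l)\in I\times J$, consider the monomials of
$X_{jl}=\sum_{j',l'}u_{jl'}u_{j'l'}u_{j'l}$ and of $a_ju_{jl}$. Each has either three
factors from $Z$ or at least two from $D$. Since $\lambda_l\ge1$ and $Z=O^*(r)$,
\[
\sum_{(j,l)\in I\times J}G_{jl}\ge\|Z\|^2-O^*(\|Z\|^3+\beta^2)\ge-O^*(\beta^2).
\]
If the block were not empty, the entries of $\nabla F_\beta(U)$ on it would sum to at
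least $\beta/\sqrt\Omega-O^*(\beta^2)$. By hypothesis that sum is $O^*(\beta^2)$, a
contradiction. So $\pi$ is complete and $U-U_\pi=D$.
\end{proof}

\section{Stochastic Approximation}\label{SA}

We now pass from the objective function to the online rule. Escape from saddles by means
of noise follows the approach of \cite{ge2015,jin2021}. We give the whole argument, because
the lagging threshold biases our updates and the input has only two moments.

\subsection{Case 1: Fixed Rates}

This subsection proves Theorem \ref{finite}. Write \eqref{rule} as
$W_{t+1}=W_t+\gamma\Phi_t+\nu\sqrt\gamma\,\Xi_t$, where $\Xi_t$ is a standard Gaussian
matrix. Let $\mathcal F_t$ be the history before this step, and define
\[
\bar W_t=W_0+\gamma\sum_{s<t}\nabla R_\beta(W_s),\quad
\eta_t=\gamma\sum_{s<t}\big(\Phi_s-\nabla R_\beta(W_s)\big),\quad
\xi_t=\nu\sqrt\gamma\sum_{s<t}\Xi_s .
\]
Then $W_t=\bar W_t+\eta_t+\xi_t$, and $\bar W_t(I-\Pi)=W_0(I-\Pi)$ for all $t$.

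By \eqref{coercive}, there is a radius $\varrho=O^*(1)$ with $\varrho\ge4\Omega$ such that
\begin{equation}
\dotprod{\nabla R_\beta(W)}{W}\le-1\quad\text{whenever }\|W\|\ge\varrho/2
\text{ and }\|W(I-\Pi)\|\le\Omega .\label{barrier}
\end{equation}
Let $\tau$ be the first time at which $\|W_t\|>\varrho$.

\paragraph{The threshold tracks its mean.}
Put $\bar\Theta_t=W_tMW_t^T$ and $\Delta_t=\Theta_t-\bar\Theta_t$. For a random matrix $Y$,
write $\|Y\|_2=(E\|Y\|^2)^{1/2}$. The samples of a triplet are independent given the class,
so the product of their squared norms has mean at most $\Omega^3$.

The matrix $\Theta_t$ is a convex combination of $\Theta_0$ and the earlier products
$A_s=\vect c_s^{(3)}\vect c_s^{(2)T}$, where $\vect c_s^{(a)}=W_s\vect d_s^{(a)}$. Hence
$\|\Theta_t\one_{t<\tau}\|_2=O^*(1)$. It follows that $\|\Phi_t\one_{t<\tau}\|_2=O^*(1)$ and
$\|(W_{t+1}-W_t)\one_{t<\tau}\|_2=O^*(\sqrt\gamma)$. By \eqref{rule2},
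\[
\Delta_{t+1}=(1-\omega)\Delta_t+\omega(A_t-\bar\Theta_t)-(\bar\Theta_{t+1}-\bar\Theta_t).
\]
Unroll this recursion on the event $t<\tau$. The terms
$(A_s-\bar\Theta_s)\one_{s<\tau}$ are martingale differences. Also
$\bar\Theta_{s+1}-\bar\Theta_s=O^*(\|W_{s+1}-W_s\|)$ when $s+1<\tau$. Orthogonality for the
former and the triangle inequality for the latter give
\begin{equation}
\|\Delta_t\one_{t<\tau}\|_2=O^*\big((1-\omega)^t+\sqrt\omega+\sqrt\gamma/\omega\big)
 =O^*\big((1-\omega)^t+h^{28}\big).\label{track}
\end{equation}
For $t<\tau$ we have $E[\Phi_t\mid\mathcal F_t]=\nabla R_\beta(W_t)+O^*(\|\Delta_t\|)$. Apply
Doob's inequality to the martingale part of $\eta_t$, and \eqref{track} to the rest. Since
$\gamma t_*=h^{-15}$,
\[
E\max_{t\le t_*\wedge\tau}\|\eta_t\|
 =O^*\big(\gamma\sqrt{t_*}+\gamma/\omega+\gamma t_*h^{28}\big)=O^*(h^{13}).
\]
Likewise $E\max_{t\le t_*}\|\xi_t\|^2=O^*(\nu^2\gamma t_*)=O^*(h^3)$. So the event
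\[
\mathcal G=\Big\{\max_{t\le t_*\wedge\tau}\|\eta_t\|\le h^{12},\quad
 \max_{t\le t_*}\|\xi_t\|\le h\Big\}
\]
has probability $1-O^*(h)$. On it, $\|W_t-\bar W_t\|\le2h$ for $t\le t_*\wedge\tau$.

\paragraph{The weights stay bounded.}
Work on $\mathcal G$, with $t<t_*\wedge\tau$. Each step of $\bar W_t$ has length
$O^*(\gamma)\le1$. If $\|\bar W_t\|\ge\varrho/2$, then \eqref{barrier} gives
\[
\|\bar W_{t+1}\|^2-\|\bar W_t\|^2\le-2\gamma+O^*(\gamma h+\gamma^2)<0 .
\]
So $\|\bar W_t\|\le\varrho/2+1$ up to and including time $t_*\wedge\tau$. Hence $\tau>t_*$ on
$\mathcal G$.

\paragraph{A complete assignment traps the weights.}
We claim that on $\mathcal G$, if $\|W_{t_0}S-U_\pi\|\le\beta^{1/2}$ for some complete $\pi$
and some $t_0\le t_*$, then
\begin{equation}
\|W_t-W_\pi\|=O^*\big(\beta+\|W_{t_0}S-U_\pi\|\big)\qquad\text{for }t_0\le t\le t_* .
\label{trap}
\end{equation}
Put $D_t=\bar W_t-W_\pi$. Since $D_t=D_t\Pi$, we have $\|D_t\|\le\Omega\|D_tS\|$, so the bound
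holds for $D_{t_0}$. While $\|D_t\|\le\beta^{1/3}$, Lemma \ref{local} gives
$\dotprod{\nabla R_\beta(W_t)}{D_t}\le-\frac14\|D_tS\|^2+O^*(\beta)\|D_t\|$. Therefore
\[
\|D_{t+1}\|^2-\|D_t\|^2\le-\frac\gamma{2\Omega^2}\|D_t\|^2+O^*(\gamma\beta)\|D_t\|
 +O^*(\gamma^2).
\]
The right side is negative once $\|D_t\|$ exceeds a level $O^*(\beta)$. The steps have length
$O^*(\gamma)$, so \eqref{trap} follows by induction.

\paragraph{The weights reach a complete assignment.}
Let $Y_t=W_t-\eta_t$. Let $\tau'$ be the smaller of $\tau$ and the first time at which
$\|\eta_t\|>h^{12}$. On $\mathcal G$ we have $\tau'>t_*$. For $t<\tau'$,
\begin{equation}
Y_{t+1}=Y_t+\gamma\big(\nabla R_\beta(Y_t)+O^*(h^{12})\big)+\nu\sqrt\gamma\,\Xi_t,
\label{langevin}
\end{equation}
where the error term is $\mathcal F_t$-measurable. As $R_\beta$ is a quartic polynomial,
Taylor expansion gives, for $t<\tau'$,
\[
E[R_\beta(Y_{t+1})-R_\beta(Y_t)\mid\mathcal F_t]
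 \ge\tfrac\gamma2\|\nabla R_\beta(Y_t)\|^2-O^*(\gamma h^{18}).
\]
Call $\gamma\|\nabla R_\beta(Y_t)\|^2$ the \emph{work} of step $t$. The function $R_\beta$ is
bounded above by $O^*(1)$, and $R_\beta(W_0)=O^*(1)$. Summing, the expected total work before
time $t_*\wedge\tau'$ is $O^*(1)$.

Let $\mathcal A$ be the set of $W$ for which $WS$ satisfies the conclusion of Proposition
\ref{robust}. Cut the first $t_*/2$ steps into $h^{-14}/2$ epochs of $\ell=1/(h\gamma)$ steps.
Call an epoch that starts at time $t_0$ \emph{bad} if $t_0<\tau'$ and
$Y_{t_0}\notin\mathcal A$. We claim that in a bad epoch, with probability at least $1/2$ given
$\mathcal F_{t_0}$,
\begin{equation}
\text{either }\tau'\le t_0+\ell,\text{ or the work in the epoch is at least }h^{13}/4 .
\label{claim}
\end{equation}
Say that the epoch \emph{stays} if $\tau'>t_0+\ell$ and $\|Y_t-Y_{t_0}\|\le h^6$ for
$t_0\le t\le t_0+\ell$.

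By Doob's inequality, $\|\xi_t-\xi_{t_0}\|\le h^7$ throughout the epoch, except with
probability $O^*(h^3)\le1/4$. Suppose this bound holds, $\tau'>t_0+\ell$, and the epoch does not
stay. Then \eqref{langevin} gives $\gamma\sum\|\nabla R_\beta(Y_t)\|\ge h^6/2$, the sum being
over the epoch. By Cauchy--Schwarz, the work is at least $h^{12}/(4\gamma\ell)=h^{13}/4$.

It remains to treat epochs that stay. By Proposition \ref{robust} and
$\sigma_{\min}(S)\ge1/\Omega$, one of two cases occurs at $Y_{t_0}$.

In the first case $\|\nabla R_\beta(Y_{t_0})\|\ge\beta^2/\Omega$. If the epoch stays, the norm of
the gradient remains above half this value. The work is then at least
$\beta^4/(4\Omega^2h)\ge h^{13}/4$.

In the second case $\nabla^2R_\beta(Y_{t_0})$ has a unit eigenvector $V$ with eigenvalue
$\mu\ge\beta/\Omega^2$, and $\mu=O^*(1)$. Put $y_j=\dotprod{Y_{t_0+j}-Y_{t_0}}{V}$. If the epoch
stays, then for $j<\ell$,
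\[
y_{j+1}=(1+\gamma\mu)y_j+\gamma\dotprod{\nabla R_\beta(Y_{t_0})}{V}+O^*(\gamma h^{12})
 +\nu\sqrt\gamma\dotprod{\Xi_{t_0+j}}{V}.
\]
Solve this recursion and divide by $(1+\gamma\mu)^\ell\ge e^{1/\beta}$. Since
$|y_\ell|\le h^6$, the variable
\[
\nu\sqrt\gamma\sum_{j<\ell}(1+\gamma\mu)^{-j-1}\dotprod{\Xi_{t_0+j}}{V}
\]
must lie in an $\mathcal F_{t_0}$-measurable interval of length
$O^*(h^{12}/\mu)+2h^6e^{-1/\beta}=O^*(h^{11})$. Given $\mathcal F_{t_0}$, this variable is
Gaussian with variance at least $\nu^2/(6\mu)=h^{18}/(6\mu)$. So the epoch stays with probability
$O^*(h^2)\le1/4$. This proves the claim in both cases.

Now sum \eqref{claim} over the epochs. The time $\tau'$ falls in at most one of them, and the
expected total work is $O^*(1)$. So the expected number of bad epochs is $O^*(h^{-13})$. By
Markov's inequality, all $h^{-14}/2$ epochs are bad with probability $O^*(h)$.

With probability $1-O^*(h)$, therefore, $\mathcal G$ holds and $Y_{t_0}\in\mathcal A$ for some
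$t_0\le t_*/2$. Then $W_{t_0}S=U_\pi+O^*(\beta)$ with $\pi$ complete, and \eqref{trap} gives the
bound on $W_t$. By \eqref{track}, the event that $\tau>t_*$ and $\|\Delta_{t_*}\|>h$ has
probability $O^*(h)$. Since $W_\pi MW_\pi^T=U_\pi U_\pi^T$, the bound on $\Theta_{t_*}$ follows.
This proves Theorem \ref{finite}.\qed

\subsection{Case 2: Decreasing Rates}

We prove Theorem \ref{as}. For all large $j$, the safeguard makes $\Omega=j$ admissible at the
start of stage $j$, and $2^{-j}\le j^{-C}$. Given the past, the event $\mathcal G$ and the
conclusion of Theorem \ref{finite} then hold in stage $j$ except with probability
$j^{O(1)}2^{-j}$. By the Borel--Cantelli lemma, almost surely they hold in all late stages.

In each such stage, $W(I-\Pi)$ moves by at most $2h=2\cdot8^{-j}$, and a reset can only set it to
zero. So this component is bounded. At the end of the stage, $WS$ and $\Theta$ are within
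$j^{O(1)}2^{-j}$ of $U_{\pi_j}$ and $U_{\pi_j}U_{\pi_j}^T$, for some complete $\pi_j$. The states
at the ends of the stages are therefore bounded, and the resets stop. From then on $W_t(I-\Pi)$
converges, since its movements are summable.

For large $j$, stage $j+1$ starts with $\|WS-U_{\pi_j}\|\le j^{O(1)}2^{-j}\le2^{-(j+1)/2}$. By
\eqref{trap}, $W_tS$ stays within $j^{O(1)}2^{-j}$ of $U_{\pi_j}$ throughout that stage. Distinct
matrices $U_\pi$ are at distance at least one, so $\pi_j$ is eventually constant. Hence $W_tS$
converges to $U_\pi$ for a complete $\pi$, and $W_t$ converges.\qed

\section{Conclusion}

Extending the BCM threshold to the matrix of output correlations turns a collection of selective
neurons into a network that represents the whole mixture. For linearly independent means and a
lateral gain in $(1/3,1]$, every local maximum assigns distinct classes to as many neurons as
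possible. With triplet input of finite variance, a small drive and weak noise, local updates find
one of these maxima in polynomial time from any start. The lateral weights vanish at these maxima,
so the competition that divides the classes does not distort the selectivity that results.

The polynomial we prove has a very large degree, and the true learning time remains to be
determined. We have not treated gains above one or the boundary value $1/3$. Our neurons are linear
and their weights may have either sign. It is open whether the same description of the stable points
holds under the sign constraints of real synapses.

\end{document}
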